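# ABNORMAL LIMITS OF DUAL BUNDLE METHODS OF CENTERS AND A SUBSTITUTE FOR SLATER'S CONDITION UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufi and Roubi proved, under Slater's condition, that their dual bundle method of centers converges to a dual solution of a minimax fractional program. We study how far this condition can be weakened. Solvability of the dual is not enough: on a convex program in one variable, and for all large constant proximal parameters, an open set of starting points is attracted to an abnormal Fritz John multiplier. We attach to each abnormal multiplier an index Γ that depends only on the multiplier set. Suppose that the dual is solvable and has quadratic growth with constant κ, and that the denominators lie in [δ, Δ]. Then the method with descent parameter c and constant proximal parameter η converges to a dual solution if (δ/Δ)Γ(c + κ/(2η)) > 1 at every abnormal multiplier. When c = 1 or η ≤ 2κ, this threshold is exact, the case of equality included; if also δ = Δ, it is exact for each multiplier set separately. Below the threshold the values still converge R-linearly, but the factor can be arbitrarily close to one for fixed η and κ.

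**Key words.** minimax fractional programs, dual method of centers, bundle methods, Slater's condition, Fritz John multipliers, lower bounds

**AMS subject classifications.** 90C32, 90C25, 90C46, 49M29

## 1. Introduction

We are concerned with the minimax, or generalized, fractional program

$$(P)\qquad \bar\lambda=\inf_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},\qquad X=\{x\in Y\mid h_j(x)\le 0,\ j=1,\dots,p\},$$

where $Y\subset\mathbb R^n$ and the denominators lie between two positive constants $\delta\le\Delta$.

Parametric algorithms for $(P)$ work either on the primal side [7, 15] or on the dual side [1, 8]. The dual method of centers [3] has a distinctive normalization: the weights $\alpha$ of the ratios and the weights $\beta$ of the constraints range together over one simplex. The Lagrange multiplier estimate is then $\mu=\beta/\sum_i\alpha_i$. Boufi and Roubi regularized this method in [4] and turned it into a bundle method in [5].

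The analysis in [5] assumes a minimax equality and Slater's condition. It shows that the iterates converge to a dual solution if the proximal parameters satisfy $\inf\eta_k>0$ and $\sum 1/\eta_k=\infty$ [5, Theorem 3.8]. Under quadratic growth with constant $\kappa$, the proof of [5, Theorem 3.10] gives the asymptotic factor

$$1-\frac{c\delta}{\Delta}+\frac{c\bar\eta}{\kappa},\qquad \bar\eta:=\limsup_k\eta_k,\tag{1.1}$$

for the values, where $c$ is the descent parameter. This factor is below one when $\bar\eta<\delta\kappa/\Delta$.

For the classical method of multipliers on a convex program, the existence of a Lagrange multiplier already ensures convergence of the dual iterates [14]. One might expect the same here, and we show that it is false. Without a Slater point, the simplex may contain *abnormal* multipliers, those with $\alpha=0$, and they can attract the iterates. For large proximal parameters this happens on the problem of minimizing $5x$ subject to $x^2+x\le0$ and $x^2-x\le0$ (Theorem 4.1).

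Our main result identifies what must replace Slater's condition. We define an index $\Gamma$ of an abnormal multiplier. If the dual is solvable and has quadratic growth, then the iterates converge to a dual solution provided that

$$\frac{\delta}{\Delta}\,\Gamma\left(c+\frac{\kappa}{2\bar\eta}\right)>1\quad\text{at every abnormal multiplier}\tag{1.2}$$

(Theorem 3.6). Condition (1.2) is vacuous under Slater's condition. It cannot be improved for constant parameters $\eta\le2\kappa$, a range that contains the whole range of the rate theorem of [5]. Nor can it be improved for exact proximal steps with any constant parameter (Theorem 4.3 and Corollary 4.4).

Quadratic growth is the critical case: under growth of any lower order, solvability of the dual suffices. We also show that no bound like (1.1) survives when Slater's condition is replaced by solvability of the dual (Theorem 4.5).

To our knowledge, the limits of the dual method of centers have not been studied without Slater's condition. The closest phenomena concern other algorithms. Haeser, Hinder, and Ye [10] show that the dual iterates of an interior point method can be unbounded although multipliers exist. Izmailov and Solodov [12] study the attraction of Newton-type iterates to critical multipliers. Estrin and Friedlander [9] show that level-set methods find the dual value when no constraint qualification holds, which parallels our preliminary Theorem 3.2.

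Section 2 introduces the index. Section 3 contains the convergence results, and section 4 the counterexamples and lower bounds.

## 2. Duality without Slater's condition

We use the dual of [5]. Fix a set $S$ with $X\subset S\subset Y$ on which the data are defined. Let $\Sigma$ be the unit simplex of $\mathbb R^m\times\mathbb R^p$. For any $y=(\alpha,\beta)\in\mathbb R^m\times\mathbb R^p$, put $a(y)=\sum_i\alpha_i$, and let $\Sigma_*=\{y\in\Sigma\mid a(y)>0\}$. Define, on $\Sigma$ and $\Sigma_*$ respectively,

$$\mathcal G(y,\lambda)=\inf_{x\in S}\{\alpha^\top[f(x)-\lambda g(x)]+\beta^\top h(x)\},\qquad d(y)=\inf_{x\in S}\frac{\alpha^\top f(x)+\beta^\top h(x)}{\alpha^\top g(x)}.$$

The dual problem is

$$(D)\qquad d^*=\sup_{y\in\Sigma_*}d(y).$$

The following assumption is in force throughout.

*Assumption 2.1.* The set $X$ is nonempty, $\mathcal G(\cdot,0)$ is finite on $\Sigma$, and

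$$\delta:=\inf_{x\in S}\min_i g_i(x)>0,\qquad \Delta:=\sup_{x\in S}\max_i g_i(x)<\infty.$$

We write $\rho=\delta/\Delta$. The function $\mathcal G(\cdot,\lambda)$ is concave and upper semicontinuous, being an infimum of linear functions. For $\lambda\le\lambda'$, the definition gives

$$\delta a(y)(\lambda'-\lambda)\le\mathcal G(y,\lambda)-\mathcal G(y,\lambda')\le\Delta a(y)(\lambda'-\lambda).\tag{2.1}$$

For $y\in\Sigma_*$ we have $\mathcal G(y,\lambda)\ge0$ exactly when $\lambda\le d(y)$. Hence $d(y)$ is the unique zero of $\mathcal G(y,\cdot)$. Evaluation at points of $X$ shows that $d^*\le\bar\lambda$, and that $\mathcal G(y,\lambda)\le0$ when $a(y)=0$. Thus $\mathcal G(\cdot,d^*)\le0$ on $\Sigma$, and the *multiplier set*

$$K=\{y\in\Sigma\mid\mathcal G(y,d^*)=0\}$$

is compact and convex. When $d^*=\bar\lambda$, its elements are the normalized Fritz John multipliers of $(P)$, in their global form. Our positive results do not need this equality, and all our examples satisfy it.

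The solution set of $(D)$ is $K\cap\Sigma_*$. The other points of $K$ are called *abnormal*. They are the points $(0,\beta)\in\Sigma$ with $\beta^\top h\ge0$ on $S$, so there are none if $h(\hat x)<0$ for some $\hat x\in Y$.

**DEFINITION 2.2.** *Let $K\subset\Sigma$ be a closed convex set that meets $\Sigma_*$, and let $\bar y\in K\setminus\Sigma_*$. Let $\mathcal T$ be the tangent cone of $\Sigma$ at $\bar y$, and put*

$$W=\{w\in\mathbb R^{m+p}\mid\langle w,y-\bar y\rangle+a(y)\le0\ \text{ for all }y\in K\}.$$

*With the convention $\inf\emptyset=\infty$, the index of $\bar y$ is*

$$\Gamma(K,\bar y)=\inf\left\{\frac{\|w\|^2}{a(w)}\ \Big|\ w\in W\cap\mathcal T,\ a(w)>0\right\}.$$

Roughly speaking, the index is small when $K$ leaves the face $\{\alpha=0\}$ at a shallow angle. The next two results use the notation of the definition, with $\Gamma=\Gamma(K,\bar y)$.

**PROPOSITION 2.3.** *We have $\Gamma\ge a(y^*)/\sqrt{2m}$ for every $y^*\in K\cap\Sigma_*$. If $\Gamma$ is finite, the infimum is attained.*

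*Proof.* The diameter of $\Sigma$ is $\sqrt2$, so $\|w\|\ge a(y^*)/\sqrt2$ on $W$. Moreover, $\|w\|^2/a(w)\ge\|w\|/\sqrt m$ when $a(w)>0$. This gives the bound and shows that minimizing sequences are bounded. A cluster point $w$ of such a sequence lies in $W\cap\mathcal T$ and satisfies $0<\|w\|^2\le\Gamma a(w)$, so it is a minimizer. □

**LEMMA 2.4.** *Let $0<\gamma<\Gamma$. There is a vector $\nu$ with the following properties.*

1. *$\langle\nu,w\rangle\ge a(w)$ for all $w\in\mathcal T$.*
2. *Suppose that $\varepsilon_k\to0$ and that vectors $w_k\in\mathbb R^{m+p}$ satisfy*
$$\langle w_k,y-\bar y\rangle+a(y)\le\varepsilon_k(1+\|w_k\|)\quad\text{for all }y\in K.$$
*Then $\|w_k\|^2\ge\gamma\langle\nu,w_k\rangle$ for all large $k$.*

*Proof.* The set $W$ is closed and convex. It contains $-\nabla a$ and does not contain $0$. The function $Q(w)=\|w\|^2-\gamma a(w)$ is positive on $W\cap\mathcal T$. Therefore the nested compact sets

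$$\{w\in W\mid Q(w)+L\operatorname{dist}(w,\mathcal T)^2\le0\},\qquad L=1,2,\dots,$$

have empty intersection, and one of them is empty.

For that $L$, let $\hat w$ minimize $Q+L\operatorname{dist}(\cdot,\mathcal T)^2$ on $W$. Let $\xi$ be $\hat w$ minus its projection onto $\mathcal T$. Then $\langle\xi,\cdot\rangle\le0$ on $\mathcal T$, we have $\langle\xi,\hat w\rangle=\|\xi\|^2$, and $2\xi$ is the gradient of the squared distance at $\hat w$. Hence $\hat w$ also minimizes the convex function $Q+2L\langle\xi,\cdot\rangle$ on $W$, with value $Q(\hat w)+2L\|\xi\|^2>0$.

Put $\nu=\nabla a-(2L/\gamma)\xi$. Point 1 holds, and $\|w\|^2>\gamma\langle\nu,w\rangle$ on $W$. If point 2 failed along a subsequence, that subsequence would be bounded by $\gamma\|\nu\|$. Any of its cluster points would lie in $W$ and violate the last strict inequality. □

*Example 2.5.* Let $p=2$, $M>0$, and

$$K_{m,M}=\{(\alpha,\beta)\in\Sigma\mid\alpha_i=0\text{ for }i\ge2,\ M\alpha_1+\beta_1-\beta_2=0\}.$$

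This segment starts at its only abnormal point $\bar y=(0,\dots,0,\frac12,\frac12)$ and has direction $(1,0,\dots,0,-\frac{M+1}2,\frac{M-1}2)$. The vectors of $\mathcal T$ are $w=(w_1,\dots,w_m,\frac{b-A}2,-\frac{b+A}2)$, where $w_i\ge0$, $A=\sum_i w_i$, and $b\in\mathbb R$. For such a vector,

$$\|w\|^2=\sum_{i=1}^m w_i^2+\frac{A^2+b^2}2,\qquad w\in W\iff b\ge\frac{2+A+2w_1}{M}.$$

1. If $m=1$, minimizing $\frac32A+(2+3A)^2/(2M^2A)$ over $A>0$ gives
$$\Gamma=\frac{6}{\sqrt{3M^2+9}-3}.\tag{2.2}$$

2. Suppose that $m-1\ge M^2$. For fixed $A$ and $w_1$, the least value of $\|w\|^2$ is
$$w_1^2+\frac{(A-w_1)^2}{m-1}+\frac{A^2}2+\frac{(2+A+2w_1)^2}{2M^2}.$$
This is convex in $w_1$ and has a positive derivative at $0$. So the minimizer in Definition 2.2 has $w_1=0$, and
$$\Gamma=\frac2{M^2}+\frac2M\sqrt{1+\frac2{m-1}+\frac1{M^2}}.$$
This expression tends to infinity as $M\to0$. It tends to zero when $M^2=m-1\to\infty$. By continuity in $M$, every positive number is the index of one of these segments.

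## 3. Dual proximal bundle method

We consider the general scheme of [5, Algorithm 3.1], which describes the serious steps of the bundle methods of that paper.

---

**Algorithm 3.1** (Boufi and Roubi).

0. Fix $c\in(0,1]$ and $y_0\in\Sigma_*$. Set $k=0$.
1. Put $d_k=d(y_k)$. Find a concave model $\psi_k\ge\mathcal G(\cdot,d_k)$ on $\Sigma$ such that
$$y_{k+1}=\operatorname*{argmax}_{y\in\Sigma}\{\psi_k(y)-\eta_k\|y-y_k\|^2\}$$
satisfies $\mathcal G(y_{k+1},d_k)\ge c\,\psi_k(y_{k+1})$.
2. Replace $k$ by $k+1$ and repeat step 1.

---

We have allowed $c=1$. In that case $y_{k+1}$ is the proximal point of $\mathcal G(\cdot,d_k)$ itself, as in [4], and we speak of the *exact method*. A run of the exact method is also a run for every $c<1$.

As in [5, Theorem 3.8], we always assume that

$$\inf_k\eta_k>0,\qquad\sum_k1/\eta_k=\infty.$$

We write $t_k=1/(2\eta_k)$, $a_k=a(y_k)$, and $e_k=d^*-d_k$.

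### 3.1. Convergence of Algorithm 3.1

We first record what holds with no constraint qualification. The arguments for the next two results are those of [5], which build on [6], with the use of the Slater point removed.

**LEMMA 3.1.** *All iterates lie in $\Sigma_*$. With $\pi_k=\psi_k(y_{k+1})$, we have for all $y\in\Sigma$*

$$\|y_{k+1}-y_k\|^2/t_k\le\pi_k\le(\Delta/c)\,a_{k+1}(e_k-e_{k+1}),\tag{3.1}$$

$$\langle y_k-y_{k+1},y-y_{k+1}\rangle\le t_k[\pi_k-\mathcal G(y,d_k)],\tag{3.2}$$

$$\|y_{k+1}-y\|^2\le\|y_k-y\|^2+2t_k[\pi_k-\mathcal G(y,d_k)].\tag{3.3}$$

*Proof.* Let $y_k\in\Sigma_*$. The optimality condition for $y_{k+1}$ and the inequality $\psi_k\ge\mathcal G(\cdot,d_k)$ give (3.2). Expanding $\|y_k-y\|^2$ around $y_{k+1}$ gives (3.3). Taking $y=y_k$ in (3.2) gives the first half of (3.1).

If $a_{k+1}=0$, then $c\pi_k\le\mathcal G(y_{k+1},d_k)\le0$. This forces $y_{k+1}=y_k$, a contradiction. So $y_{k+1}\in\Sigma_*$, and $d_{k+1}\ge d_k$ because $\mathcal G(y_{k+1},d_k)\ge0$. The second half of (3.1) now follows from (2.1). □

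**THEOREM 3.2.** *The sequence $\{d_k\}$ increases to $d^*$, and $\{y_k\}$ converges to a point $\bar y\in K$.*

*Proof.* By (3.1), $\sum\pi_k<\infty$. Suppose that $d(y)>\lim d_k$ for some $y\in\Sigma_*$. By (2.1), $\mathcal G(y,d_k)$ is bounded below by a positive constant. Summing (3.3) then contradicts $\sum t_k=\infty$. Hence $e_k\to0$.

Again by (2.1),

$$-\mathcal G(y_k,d^*)\le\Delta a_ke_k.\tag{3.4}$$

By upper semicontinuity, any cluster point $\bar y$ belongs to $K$. Then $\mathcal G(\bar y,d_k)\ge0$, and (3.3) gives $\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2+2t_k\pi_k$. The last terms are summable, so the whole sequence converges to $\bar y$. □

It remains to decide whether $\bar y$ can be abnormal. The next lemma describes how such a limit would be approached.

**LEMMA 3.3.** *Suppose that $(D)$ has a solution and that the limit $\bar y$ is abnormal. Let $0<\gamma<\Gamma(K,\bar y)$, take $\nu$ from Lemma 2.4, and put*

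$$r_k=\|y_k-\bar y\|,\quad b_k=\langle\nu,y_k-\bar y\rangle,\quad R_k=\delta\sum_{j\ge k}t_je_j,\quad\theta=c\rho\gamma.$$

*Then $e_k>0$, $R_k<\infty$, and $0<a_k\le b_k\le\|\nu\|r_k$. Moreover, the following hold.*

1. *We have $\liminf r_k/R_k>0$ and $\operatorname{dist}(y_k,K)/r_k\to1$. Every cluster point $v$ of $(y_k-\bar y)/r_k$ satisfies $\langle v,y-\bar y\rangle\le0$ for all $y\in K$.*
2. *For all large $k$,*

$$r_k^2\ge\gamma R_ka_k,\tag{3.5}$$

$$\frac{e_{k+1}}{e_k}+\theta\,\frac{b_k}{b_{k+1}}\le1+\theta.\tag{3.6}$$

*Proof.* If $e_k=0$, then (3.1) makes the sequence constant from index $k$ on, and its limit lies in $\Sigma_*$. So $e_k>0$. The bounds on $b_k$ follow from Lemma 2.4, since $y_k-\bar y\in\mathcal T$.

Put $\varepsilon_k=(c\rho)^{-1}\sup_{j>k}a_j$, which decreases to zero. By (3.1), $\pi_k\le\delta\varepsilon_ke_k$. By (2.1), $\mathcal G(y,d_k)\ge\delta a(y)e_k$ for $y\in K$. Thus

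$$\pi_k-\mathcal G(y,d_k)\le-\delta e_k[a(y)-\varepsilon_k]\quad\text{for all }y\in K.\tag{3.7}$$

Inserting (3.7) in (3.3), with $y$ a solution of $(D)$, shows that $R_k<\infty$. For any $y\in K$, summing the same inequalities from $k$ to infinity gives

$$\|\bar y-y\|^2\le\|y_k-y\|^2-2R_k[a(y)-\varepsilon_k].$$

With $\bar w_k=(y_k-\bar y)/R_k$, this reads

$$\langle\bar w_k,y-\bar y\rangle+a(y)\le\varepsilon_k+\tfrac12r_k\|\bar w_k\|\quad\text{for all }y\in K.\tag{3.8}$$

Likewise, with $w_k=(y_k-y_{k+1})/(\delta t_ke_k)$, inequalities (3.2) and (3.7) give

$$\langle w_k,y-\bar y\rangle+a(y)\le\varepsilon_k+r_{k+1}\|w_k\|\quad\text{for all }y\in K.\tag{3.9}$$

1. Taking a solution of $(D)$ in (3.8) shows that $\liminf\|\bar w_k\|>0$. Dividing (3.8) by $\|\bar w_k\|$ then proves the assertion on cluster points. If $(y_k-\bar y)/r_k\to v$ along a subsequence, it follows along that subsequence that
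$$r_k\ge\operatorname{dist}(y_k,K)\ge\langle v,y_k-\bar y\rangle=(1-o(1))r_k.$$
Every subsequence has a further subsequence of this kind, so the ratio tends to one.

2. By (3.8) and (3.9), Lemma 2.4 applies to both $\{\bar w_k\}$ and $\{w_k\}$. For the first sequence it gives $r_k^2\ge\gamma R_kb_k$, hence (3.5). For the second it gives
$$\|y_k-y_{k+1}\|^2\ge\gamma\delta t_ke_k(b_k-b_{k+1}).$$
Combining this with (3.1) and $a_{k+1}\le b_{k+1}$, we get $\theta e_k(b_k-b_{k+1})\le b_{k+1}(e_k-e_{k+1})$. This is (3.6). □

The statement on cluster points has a known counterpart for Fejér monotone sequences [2]. Inequality (3.6) is similar in form to the one used by Radzik [13] for Newton's method, and we also exploit it through the arithmetic–geometric mean inequality.

*Assumption 3.4* (growth of order $q\ge1$ with constant $\kappa>0$). For all $y\in\Sigma$ in some neighborhood of $K$,

$$-\mathcal G(y,d^*)\ge\kappa\operatorname{dist}(y,K)^q.$$

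For $q=2$ and $d^*=\bar\lambda$, this is [5, Assumption 3.9].

**THEOREM 3.5.** *Suppose that $(D)$ has a solution, that Assumption 3.4 holds, and that the limit $\bar y$ is abnormal. Put $\Gamma=\Gamma(K,\bar y)$.*

1. *We have $q\ge2$ and $c\rho\Gamma\le q-1$.*
2. *If $q=2$ and $\bar\eta<\infty$, then*
$$c\rho\Gamma\le\limsup_k e_k^{1/k}\le1-\frac{\rho\Gamma\kappa}{2\bar\eta}.\tag{3.10}$$

*Proof.* Fix $\gamma\in(0,\Gamma)$ and use the notation of Lemma 3.3. Below, $k$ is large and $C_1,C_2,\dots$ are positive constants. By (3.4), Assumption 3.4, and point 1 of the lemma,

$$\Delta a_ke_k\ge(\kappa-o(1))\,r_k^q,\qquad\text{and hence}\qquad e_k\ge C_1r_k^{q-1}.\tag{3.11}$$

1. Since $\liminf r_k/R_k>0$, we have $R_k-R_{k+1}=\delta t_ke_k\ge C_2t_kR_k^{q-1}$. Therefore
$$C_2t_k\le\int_{R_{k+1}}^{R_k}s^{1-q}\,ds.$$
If $q<2$, this makes $\sum t_k$ finite, which is excluded. So $q\ge2$.

   Next, (3.6) and the inequality $\ln s\le s-1$ show that $e_k/b_k^\theta$ is eventually nonincreasing. Hence $C_1r_k^{q-1}\le e_k\le C_3r_k^\theta$. Since $r_k\to0$, we get $\theta\le q-1$. Now let $\gamma\uparrow\Gamma$.

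2. By (3.11) and (3.5), $\delta e_k\ge(\kappa-o(1))\rho\gamma R_k$. Consequently,
$$\limsup_k\frac{R_{k+1}}{R_k}\le1-\frac{\rho\gamma\kappa}{2\bar\eta}.$$
As $e_k\le R_k/(\delta t_k)=O(R_k)$, the number $E=\limsup e_k^{1/k}$ obeys the same bound. In particular, $E<1$.

   Choose $k_0$ beyond which (3.6) holds, and put $E_N=(e_{k_0+N}/e_{k_0})^{1/N}$. Average (3.6) over $N$ steps and apply the arithmetic–geometric mean inequality to each term on the left. This gives
$$E_N+\theta\,(b_{k_0}/b_{k_0+N})^{1/N}\le1+\theta.$$
By (3.11), $b_k\le C_4e_k$, so the second term is at least $(\theta-o(1))/E_N$. Multiply by $E_N$ and pass to a subsequence on which $E_N\to E$. We obtain $(1-E)(E-\theta)\ge0$, whence $E\ge\theta$. Letting $\gamma\uparrow\Gamma$ proves (3.10). □

We can now state the conditions that replace Slater's.

**THEOREM 3.6.** *Suppose that $(D)$ has a solution. Then $\{y_k\}$ converges to a solution of $(D)$ in each of the following cases.*

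1. *Assumption 3.4 holds with $q<2$.*
2. *Assumption 3.4 holds with $q=2$, and (1.2) holds, where $\kappa/\infty=0$.*
3. *Assumption 3.4 holds with $q>2$, and $c\rho\Gamma(K,\bar y)>q-1$ for every abnormal $\bar y$.*
4. *For every abnormal multiplier $(0,\beta)$, the function $\beta^\top h$ vanishes on $S$.*

*Proof.* The first three cases follow from Theorems 3.2 and 3.5.

In case 4, suppose that the limit $\bar y$ is abnormal. Then $u\mapsto\mathcal G(\bar y+u,d^*)$ is positively homogeneous. Let $r$ be the smallest positive coordinate of $\bar y$, and put $v_k=(y_k-\bar y)/r_k$. Then $\bar y+rv_k\in\Sigma$, and by (3.4),

$$\mathcal G(\bar y+rv_k,d^*)=\frac r{r_k}\mathcal G(y_k,d^*)\ge-r\Delta\sqrt m\,e_k\to0.$$

A cluster point $v$ of $\{v_k\}$ thus satisfies $\bar y+rv\in K$. This contradicts point 1 of Lemma 3.3. □

*Remark 3.7.* Let $y^*$ solve $(D)$, and let $\mu^*=\beta^*/a(y^*)$. By Proposition 2.3, condition (1.2) holds whenever

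$$\bar\eta\le\frac{\delta\kappa}{\Delta\sqrt{8m}\,(1+\|\mu^*\|_1)}.$$

Case 1 covers affine data on a polytope $S$, by Hoffman's error bound [11].

Case 4 covers affine equations written as pairs of inequalities. More precisely, let $S$ and the $h_j$ be convex, and let some feasible point of the relative interior of $S$ satisfy the nonaffine constraints strictly. An abnormal $\beta$ then gives weight only to affine constraints. The affine function $\beta^\top h$ attains its minimum $0$ at a relative interior point, so it vanishes on $S$.

### 3.2. Rate of convergence of Algorithm 3.1

Linear convergence of the values does not depend on the nature of the limit.

**THEOREM 3.8.** *Suppose that $(D)$ has a solution, that Assumption 3.4 holds with $q=2$, and that $\bar\eta<\infty$. Then $\limsup e_k^{1/k}<1$. If the limit solves $(D)$, in particular under (1.2), then for each $s\in(0,1]$,*

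$$e_{k+1}\le\left(1-c\rho s+c\bar\eta s^2/\kappa+o(1)\right)e_k.$$

*Proof.* For an abnormal limit, use (3.10). Otherwise we follow the proof of [5, Theorem 3.10], with a shortened comparison step. Let $\hat y_k$ be the projection of $y_k$ onto $K$, and put $y=y_k+s(\hat y_k-y_k)$. By the definition of $y_{k+1}$, concavity, (2.1), Assumption 3.4, and (3.4), we have for large $k$

$$\pi_k\ge\mathcal G(y,d_k)-\eta_k\|y-y_k\|^2\ge s\delta a(\hat y_k)e_k-s^2\eta_k\Delta a_ke_k/\kappa.$$

Both $a_k$ and $a(\hat y_k)$ tend to $a(\bar y)>0$, so (3.1) gives the estimate. Its factor is below one for small $s$, and it equals (1.1) for $s=1$. □

## 4. Construction of the counterexamples

All problems in this section are convex, have constant denominators, and have no duality gap. They satisfy the minimax equality assumed in [5], by Sion's theorem [16].

### 4.1. An example in one variable

Take $m=1$, $g_1\equiv1$, $Y=S=[-1,1]$, and $M>0$, and consider

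$$\min\{Mx\mid x^2+x\le0,\ x^2-x\le0\}.\tag{4.1}$$

The only feasible point is $0$. The Lagrange multipliers are the vectors $\mu\ge0$ with $\mu_2=\mu_1+M$.

**THEOREM 4.1.** *For (4.1), the dual is solvable and Assumption 3.4 holds with $q=2$. The exact method behaves as follows.*

1. *If $M^2<24$, every run converges to a solution of $(D)$.*
2. *If $M^2>24$, there are $\hat\eta>0$ and a nonempty relatively open set $U\subset\Sigma_*$ such that every run with $y_0\in U$ and all $\eta_k\ge\hat\eta$ converges to $(0,\frac12,\frac12)$. The estimates $\mu_k=\beta_k/a_k$ tend to infinity and satisfy $\mu_{k,1}>\mu_{k,2}$. In particular, they stay at distance at least $M/\sqrt2$ from every Lagrange multiplier.*

*Proof.* Use the coordinates $a=\alpha_1$ and $b=\beta_1-\beta_2$. Then

$$\|y'-y\|^2=\tfrac32(a'-a)^2+\tfrac12(b'-b)^2,\qquad \mathcal G(y,\lambda)=\min_{|x|\le1}\{(Ma+b)x+(1-a)x^2\}-\lambda a.$$

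Hence $d^*=0$ and $K=K_{1,M}$. Near $K$, the choice $x=-(Ma+b)/2$ gives $-\mathcal G(y,0)\ge(Ma+b)^2/4$. Hoffman's bound $\operatorname{dist}(y,K)\le C|Ma+b|$ on $\Sigma$ then gives quadratic growth.

1. By (2.2), $\Gamma>1$ when $M^2<24$. Apply Theorem 3.6.

2. Replace $b$ by the coordinate $\omega$ defined by $b=a[2(1-a)\omega-M]$. For bounded $\omega$ and small $a>0$, the point $y$ lies in the relative interior of $\Sigma$. The inner minimizer is $x=-a\omega$, and $d(y)=-a(1-a)\omega^2$. The partial derivatives of $\mathcal G$ in $a$ and $b$ are $Mx-x^2-\lambda$ and $x$.

Write the next iterate as $(\ell a,\omega')$, and put $t=t_k$. After division by $a$, the stationarity equations of the proximal problem are

$$3(\ell-1)=2t\,[(1-a)\omega^2-M\ell\omega'-a\ell^2\omega'^2],$$

$$\ell\,[2(1-\ell a)\omega'-M]-[2(1-a)\omega-M]=-2t\ell\omega'.$$

By concavity, a solution in the region just described is the proximal point.

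At $t=0$ the equations are solved by $(\ell,\omega')=(1,\omega)$. At $t=a=0$ their Jacobian in $(\ell,\omega')$ has determinant $6$. Let

$$\omega_*=\tfrac14\left(3M+\sqrt{M^2-24}\right)\in(M/2,M).$$

Near $(0,0,\omega_*)$, the implicit function theorem gives solutions $\ell=1+tL(t,a,\omega)$ and $\omega'=\omega+t\Omega(t,a,\omega)$, with $L$ and $\Omega$ smooth. Differentiation in $t$ yields

$$L(0,0,\omega)=\tfrac23\omega(\omega-M),\qquad\Omega(0,0,\omega)=\tfrac13\omega\,[(2\omega-M)(M-\omega)-3].$$

At $\omega_*$, the first function is negative and the second changes sign from positive to negative. We can therefore choose a compact interval $J$ around $\omega_*$ and positive numbers $\hat t,\hat a,C$ such that, on $[0,\hat t]\times[0,\hat a]\times J$:

- $\Omega$ is positive at the left end of $J$ and negative at the right end;
- $L\le-C$, $\ell>0$, $\partial\omega'/\partial\omega>0$, and $2(1-a)\omega>M$.

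For $t_k\le\hat t$, the set $(0,\hat a]\times J$ is then invariant, and $a_{k+1}\le(1-Ct_k)a_k$. Since $\sum t_k=\infty$, we get $a_k\to0$, and the coordinate $b$ tends to zero as well. Finally, $\mu_1-\mu_2=b/a>0$ on this set. Take its interior as $U$, and put $\hat\eta=1/(2\hat t)$. □

### 4.2. Sharpness of the threshold

We next construct problems with a prescribed multiplier set, on which the iterates move along a prescribed ray.

Let $K\subset\Sigma$ be closed and convex, and let $\bar y\in K\setminus\Sigma_*$. Fix constant denominators $g_i>0$, and put $\mathbf g=(g_1,\dots,g_m,0,\dots,0)$. Suppose that a vector $w$ in the tangent cone of $\Sigma$ at $\bar y$ satisfies

$$\langle\mathbf g,w\rangle>0,\qquad\langle w+\mathbf g,y-\bar y\rangle\le0\quad\text{for all }y\in K.\tag{4.2}$$

Define

$$v=\frac w{\|w\|},\quad\gamma=\frac{\|w\|^2}{\langle\mathbf g,w\rangle},\quad\hat g=\frac{\mathbf g}{\langle\mathbf g,v\rangle},\quad z=\frac{\hat g+\gamma v}{1+\gamma},\quad y(s)=\bar y+sv.$$

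We only use values $s>0$ that are small enough for $y(s)$ to lie in $\Sigma$.

Let $\chi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$. Assume that $\bar\chi(s):=\chi(s)/s\to0$ as $s\downarrow0$. Put

$$H(y)=\max\{\operatorname{dist}(y,K),\langle z,y-\bar y\rangle\},\qquad\Phi=\chi\circ H.$$

The function $\Phi$ is finite and convex. Let $(P_\chi)$ be the problem with denominators $g_i$, with $(f(x),h(x))=x$, and with

$$Y=S=\{x\in\mathbb R^{m+p}\mid\langle x,y\rangle\ge-\Phi(y)\text{ for all }y\in\Sigma\}.$$

**LEMMA 4.2.** *Problem $(P_\chi)$ has the following properties.*

1. *Assumption 2.1 holds, $d^*=\bar\lambda=0$, the multiplier set is $K$, and $-\mathcal G(y,0)\ge\chi(\operatorname{dist}(y,K))$ on $\Sigma$.*
2. *We have $d(y(s))=-\bar\chi(s)/\langle\mathbf g,v\rangle$ and $\mathcal G(y(s'),d(y(s)))=\bar\chi(s)s'-\chi(s')$.*
3. *If $\zeta\in\partial\chi(s')$ and $\zeta\ge(1+\gamma)\bar\chi(s)$, then $-(\zeta-\bar\chi(s))v$ is a supergradient on $\Sigma$ of $\mathcal G(\cdot,d(y(s)))$ at $y(s')$.*

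*Proof.* Every affine function agrees on $\Sigma$ with a linear one. Thus $S$ represents all affine majorants of $-\Phi$ on $\Sigma$, and

$$\mathcal G(y,\lambda)=-\Phi(y)-\lambda\langle\mathbf g,y\rangle.$$

The vector $z$ is a positive multiple of $w+\mathbf g$. Also, $\langle\mathbf g,y-\bar y\rangle\ge0$ on $K$. So by (4.2), both $z$ and $v$ are normal to $K$ at $\bar y$. Since $\langle z,v\rangle=1$, it follows that $H$ vanishes exactly on $K$, that $H(y(s))=s$, and that $v,z\in\partial H(y(s))$. This proves point 2.

In particular, $d(y(s))\to0$ as $s\downarrow0$, so $d^*=0$. The point $x=0$ is feasible and has value $0$. Point 1 follows.

For point 3, write

$$\bar\chi(s)\hat g+(\zeta-\bar\chi(s))v=(1+\gamma)\bar\chi(s)\,z+[\zeta-(1+\gamma)\bar\chi(s)]\,v.$$

The right side is $\zeta$ times a convex combination of $z$ and $v$. It therefore belongs to $\partial\Phi(y(s'))$. To conclude, note that $\mathcal G(\cdot,d(y(s)))=-\Phi+\bar\chi(s)\langle\hat g,\cdot\rangle$. □

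For a constant parameter $\eta$, we associate with the exact method the scalar iteration

$$s_{k+1}=\operatorname*{argmax}_{s\ge0}\{\bar\chi(s_k)s-\chi(s)-\eta(s-s_k)^2\}.\tag{4.3}$$

The objective is zero at $s_k$, and it is negative at $0$ and beyond $s_k$. Hence $0<s_{k+1}\le s_k$, and

$$\zeta_k:=\bar\chi(s_k)+2\eta(s_k-s_{k+1})\in\partial\chi(s_{k+1}).$$

By point 3 of the lemma, $\{y(s_k)\}$ is a run of the exact method on $(P_\chi)$ provided that

$$\zeta_k\ge(1+\gamma)\bar\chi(s_k)\quad\text{for all }k.\tag{4.4}$$

Whenever $\{y(s_k)\}$ is a run, Theorem 3.2 and point 2 give $s_k\to0$.

We shall also use the *chord function* of a sequence of nodes $\sigma_0>\sigma_1>\cdots\to0$. It equals $\kappa s^2$ at $0$ and for $s\ge\sigma_0$, and

$$\chi(s)=\kappa[(\sigma_j+\sigma_{j+1})s-\sigma_j\sigma_{j+1}]\quad\text{for }\sigma_{j+1}\le s\le\sigma_j.\tag{4.5}$$

This function is admissible above. It satisfies $\chi(s)\ge\kappa s^2$, with equality at the nodes.

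**THEOREM 4.3.** *Let $0<\delta\le\Delta$, $\kappa,\eta>0$, and $c\in(0,1]$. Let $K\subset\Sigma$ be a closed convex set that meets $\Sigma_*$, let $\bar y\in K\setminus\Sigma_*$, and put $\Gamma=\Gamma(K,\bar y)$. If $\delta<\Delta$, assume that $K$ is one of the segments in point 2 of Example 2.5.*

1. *Suppose that*
$$\rho\Gamma\max\left\{c+\frac\kappa{2\eta},\ \sqrt c\right\}\le1.\tag{4.6}$$
*Then there is a convex problem with denominator bounds $\delta,\Delta$, no duality gap, multiplier set $K$, and quadratic growth with constant $\kappa$, on which a run with $\eta_k\equiv\eta$ converges to $\bar y$. Each model of this run is a single exact cutting plane at $y_k$.*
2. *Suppose that $q>2$ and $\rho\Gamma<q-1$. Then there is such a problem, with growth of order $q$ in place of quadratic growth, on which a run of the exact method with $\eta_k\equiv\eta$ converges to $\bar y$.*

*Proof.* Let $w^0$ attain the infimum in Definition 2.2. Take $g_1=\delta$, $g_i=\Delta$ for $i\ge2$, and $w=\delta w^0$. We have $\langle\mathbf g,y\rangle=\delta a(y)$ on $K$, and $\langle\mathbf g,w^0\rangle=\Delta a(w^0)$. This is clear if $\delta=\Delta$, and it follows from Example 2.5 otherwise. So (4.2) holds and $\gamma=\rho\Gamma$.

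1. Put $t=1/(2\eta)$. Growth with a larger constant implies growth with constant $\kappa$. After increasing $\kappa$ if necessary, we may thus assume that $\sqrt c\le c+t\kappa\le1/\gamma$. The number $\tau=c/(c+t\kappa)\in(0,1)$ then satisfies
$$\tau\le\tau/c\le1/\tau,\qquad\gamma\le\tau/c,\qquad 1-t\kappa\tau/c=\tau.$$

   Let $\chi$ be the chord function of $\sigma_j=\sigma_0\tau^j$, with $\sigma_0$ small. Put $s_k=\sigma_{k+1}$ and $y_k=y(s_k)$. Then
$$\bar\chi(s_k)=\kappa s_k,\qquad\partial\chi(s_k)=\kappa s_k\,[1+\tau,\ 1+1/\tau].$$
Point 3 of Lemma 4.2 applies with $s=s'=s_k$ and $\zeta=\kappa s_k(1+\tau/c)$. It shows that
$$\psi_k(y)=-\kappa s_k(\tau/c)\langle v,y-y_k\rangle$$
majorizes $\mathcal G(\cdot,d_k)$ on $\Sigma$, with equality at $y_k$. By the definition of $S$, this cutting plane is generated by an exact minimizer $x_k\in S$ of the problem defining $\mathcal G(y_k,d_k)$.

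   The proximal point of $\psi_k$ is $y_k-t\kappa s_k(\tau/c)v=y(\tau s_k)=y_{k+1}$. By point 2 of the lemma,
$$\mathcal G(y_{k+1},d_k)=\kappa s_k^2\,\tau(1-\tau)=c\,\psi_k(y_{k+1}).$$
Every step is therefore accepted, and $y_k\to\bar y$.

2. Take $\chi(s)=\kappa s^q$ and consider (4.3). Here $\zeta_k=q\kappa s_{k+1}^{q-1}$, so
$$0\le1-s_{k+1}/s_k\le q\kappa s_0^{q-2}/(2\eta).$$
For small $s_0$, this gives $\zeta_k/\bar\chi(s_k)=q(s_{k+1}/s_k)^{q-1}\ge1+\gamma$ for all $k$. Thus (4.4) holds. □

In point 1 we have $\psi_k(y_{k+1})=2\eta\|y_{k+1}-y_k\|^2$. For $c<1$, the models are therefore also strong $c$-approximations in the sense of [5, Definition 3.11]. The run is one of the implementable bundle method [5, Algorithm 3.3], with an exact oracle that returns the points $x_k$ and with no null steps.

**COROLLARY 4.4.** *Let $\eta_k\equiv\eta$, and assume that $c=1$ or $\eta\le2\kappa$.*

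1. *Let $K\subset\Sigma$ be any closed convex set that meets $\Sigma_*$. Consider the problems with $\delta=\Delta$, multiplier set $K$, and quadratic growth with constant $\kappa$. All runs on all these problems converge to dual solutions if and only if*
$$\Gamma(K,\bar y)\left(c+\frac\kappa{2\eta}\right)>1\quad\text{for every }\bar y\in K\setminus\Sigma_*.$$
2. *Let $0<\delta\le\Delta$, and let $\Gamma_0>0$ satisfy $\rho\Gamma_0(c+\kappa/(2\eta))\le1$. Then some convex problem with these denominator bounds, a solvable dual, and quadratic growth with constant $\kappa$ has a run that converges to an abnormal multiplier of index $\Gamma_0$.*

*Proof.* The assumption gives $c+\kappa/(2\eta)\ge\sqrt c$, because $c+\frac14\ge\sqrt c$. Apply Theorems 3.6 and 4.3, together with Example 2.5. □

### 4.3. Lower bounds on the rate of convergence

Suppose that $\delta=\Delta$ and that Slater's condition holds. Then (1.1) bounds the asymptotic factor of the exact method by $\eta/\kappa$, however large the multipliers are. The next theorem shows that solvability of the dual gives no such bound, and that it cannot be dropped from Theorem 3.8.

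**THEOREM 4.5.** *Let $\kappa,\eta>0$. In each case below there is a convex problem with $m=1$, $g_1\equiv1$, no duality gap, and quadratic growth with constant $\kappa$, together with a run of the exact method with $\eta_k\equiv\eta$, that has the stated property.*

1. *Given $E_0<1$: the dual is solvable and $\liminf e_k^{1/k}\ge E_0$.*
2. *Given any sequence $\varepsilon_k\to0$: the dual is not solvable and $e_k\ge\varepsilon_k$ for infinitely many $k$.*

*Proof.* Choose integers $N_j\ge\eta/\kappa$, and put $\sigma_{j+1}=\eta\sigma_j/(2\kappa N_j)\le\sigma_j/2$. Let $\chi$ be the chord function of these nodes, and consider (4.3) with $s_0=\sigma_0$.

Suppose that $s_k>\sigma_j/2$ and $s_{k+1}<\sigma_j$. By (4.5),

$$\zeta_k\le\kappa(\sigma_j+\sigma_{j+1}),\qquad\bar\chi(s_k)\ge\bar\chi(\sigma_j/2)=\kappa(\sigma_j-\sigma_{j+1}).$$

Hence $s_k-s_{k+1}\le\kappa\sigma_{j+1}/\eta=\sigma_j/(2N_j)$. So the sequence cannot pass the interval $(\sigma_j/2,\sigma_j]$ without placing at least $N_j$ terms in it. These intervals are disjoint.

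Since $\langle\mathbf g,v\rangle\le1$ here, Lemma 4.2 gives $e_k\ge\kappa s_k$ whenever $\{y(s_k)\}$ is a run. In that case,

$$e_k\ge\kappa\sigma_j/2\quad\text{for }k<N_0+\dots+N_j.\tag{4.7}$$

1. Take $N_j\equiv N$ and put $\tau=\eta/(2\kappa N)$. Choose $N$ so large that $\tau^{1/N}\ge E_0$. By (4.5), every subgradient of $\chi$ at $s\in(0,\sigma_0]$ is at least $(1+\tau)\bar\chi(s)$. Also, $\bar\chi$ is Lipschitz on that interval with constant $\kappa/\tau$. With $D_k=\zeta_k-\bar\chi(s_k)=2\eta(s_k-s_{k+1})$, we obtain
$$D_k\ge(1+\tau)\bar\chi(s_{k+1})-\bar\chi(s_k)\ge\tau\bar\chi(s_k)-\frac{\kappa}{\eta\tau}D_k.$$
So (4.4) holds whenever $\gamma\le\tau/(1+\kappa/(\eta\tau))$.

   Take $K=K_{1,M}$, and let $w$ attain its index, so that $\gamma=\Gamma$. By (2.2), the required bound holds for large $M$. Then choose $\sigma_0$ with $y(\sigma_0)\in\Sigma$. By (4.7), $e_k\ge\frac12\kappa\sigma_0\tau^{k/N}$, which proves the claim.

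2. Take $p=1$, $K=\{\bar y\}=\{(0,1)\}$, $w=(1,-1)$, and $\sigma_0=1$. The simplex is contained in the ray, so the exact method is (4.3). Once $\sigma_j$ is known, choose $N_j>j$ so large that $\varepsilon_{N_j-1}\le\kappa\sigma_j/2$. Then (4.7) gives $e_k\ge\varepsilon_k$ for $k=N_j-1$ and every $j$. □

## 5. Conclusions

Placing the ratio weights and the constraint weights in one simplex lets the dual method of centers converge to an abnormal multiplier even when Lagrange multipliers exist. For a solvable dual with quadratic growth, condition (1.2) excludes this and restores the convergence and rate statements of [5]. For constant parameters with $c=1$ or $\eta\le2\kappa$, the threshold in (1.2) is exact.

Three cases remain undecided:

- If $c+\kappa/(2\eta)<\sqrt c$, which requires $c<1$ and $\eta>2\kappa$, there is a gap between (1.2) and (4.6).
- For growth of order $q>2$, our bounds match only for the exact method, and they leave out the case $\rho\Gamma=q-1$.
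- For $\delta<\Delta$, sharpness is proved for every value of the index, but not for every multiplier set.

## REFERENCES

[1] A. I. Barros, J. B. G. Frenk, S. Schaible, and S. Zhang, *A new algorithm for generalized fractional programs*, Math. Program., 72 (1996), pp. 147–175.

[2] H. H. Bauschke, M. Krishan Lal, and X. Wang, *Directional asymptotics of Fejér monotone sequences*, Optim. Lett., 17 (2023), pp. 531–544.

[3] K. Boufi and A. Roubi, *Dual method of centers for solving generalized fractional programs*, J. Global Optim., 69 (2017), pp. 387–426.

[4] K. Boufi and A. Roubi, *Prox-regularization of the dual method of centers for generalized fractional programs*, Optim. Methods Softw., 34 (2019), pp. 515–545.

[5] K. Boufi and A. Roubi, *Duality results and dual bundle methods based on the dual method of centers for minimax fractional programs*, SIAM J. Optim., 29 (2019), https://doi.org/10.1137/18M1199708.

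[6] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Program., 62 (1993), pp. 261–275.

[7] J.-P. Crouzeix, J. A. Ferland, and S. Schaible, *An algorithm for generalized fractional programs*, J. Optim. Theory Appl., 47 (1985), pp. 35–49.

[8] M. El Haffari and A. Roubi, *Convergence of a proximal algorithm for solving the dual of a generalized fractional program*, RAIRO Oper. Res., 51 (2017), pp. 985–1004.

[9] R. Estrin and M. P. Friedlander, *A perturbation view of level-set methods for convex optimization*, arXiv:2001.06511, 2020.

[10] G. Haeser, O. Hinder, and Y. Ye, *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods*, arXiv:1707.07327, 2019.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[12] A. F. Izmailov and M. V. Solodov, *On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions*, Math. Program., 117 (2009), pp. 271–304.

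[13] T. Radzik, *Newton's method for fractional combinatorial optimization*, in Proceedings of the 33rd Annual Symposium on Foundations of Computer Science, IEEE, 1992, pp. 659–669.

[14] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[15] A. Roubi, *Method of centers for generalized fractional programming*, J. Optim. Theory Appl., 107 (2000), pp. 123–143.

[16] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.
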